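# Exact allocation of function evaluations by the random-priority queue of a parallel multistart solver

Claude

*Autonomous unpublished manuscript*

**Abstract** The multistart solver APOSMM of Larson and Wild attaches a random priority to every point requested by a local optimization run and evaluates the highest-priority points first. We determine how this rule divides the evaluations when $\ell$ runs start together, no other run starts, and there are $c<\ell$ workers. For the synchronous solver the answer is exact. If every run requests at least $k$ points, the generating function of the allocation after $k$ rounds is the normalized Jack polynomial of the $c\times k$ rectangle, with Jack parameter equal to the number of workers. A nonsymmetric Jack polynomial gives the law for runs of arbitrary lengths. For nonterminating runs we also find the limiting law of the shares under asynchronous evaluation, assuming that points are generated instantly and that each run's evaluation times have a positive, finite long-run mean. With two workers and equal means, the limit is half the diagonal of the projection onto a random plane. Finally, for many long runs of equal length per worker, we determine when the synchronous rule advances a run faster on average than cycling through the runs does.

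**Keywords** Multistart · Concurrent function evaluations · Priority queues · Jack polynomials · Records

**Mathematics Subject Classification** 90C26 · 90B36 · 60K25 · 05E05

## 1 Introduction

This paper concerns how a parallel multistart method spends its evaluations while seeking several local minima of

$$
\underset{x\in\mathscr D}{\text{minimize}}\; f(x). \tag{1}
$$

When $f$ is expensive, active local optimization runs can outnumber the workers that evaluate it. A manager must then choose which runs to advance, and its choices decide which minima are found within a budget.

Larson and Wild [12] treat this choice in two ways. Their convergence theory assumes a fairness condition on the manager [12, Assumption 4]. Their solver APOSMM and its synchronous variant POSMM instead give each queued point a random priority and serve the highest priorities first [12, Sect. 5.4]. We ask how many evaluations each run receives under the implemented rule.

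The rule is symmetric, so one might expect nearly equal shares. However, a point keeps its priority while it waits, and a run cannot advance past a waiting point. The queue therefore collects ever lower priorities, and runs wait for ever longer periods.

The resulting process can be solved exactly. Suppose that $\ell$ runs start together on $c<\ell$ synchronous workers, that no other run starts, and that each run requests at least $k$ points. We prove that the numbers $N_i(k)$ of evaluations received in $k$ rounds satisfy

$$
\mathbb E\Big[z_1^{N_1(k)}\cdots z_\ell^{N_\ell(k)}\Big]
=\binom{ck+\ell-c}{\ell-c}^{-1}P_{(k^c)}(z_1,\dots,z_\ell;\,c). \tag{2}
$$

Here $P_\lambda(z;\alpha)$ is the Jack polynomial, and $(k^c)$ is the partition with $c$ parts equal to $k$. The number of workers fixes both the height of the partition and the parameter $\alpha$. Thus one worker gives a Schur polynomial and two workers give a zonal polynomial.

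In Sect. 3 we prove (2) together with its extension to runs of arbitrary lengths. For nonterminating runs, we deduce that no run starves but that no run's share converges almost surely. In Sect. 4 we obtain the limiting law of the shares of nonterminating runs under asynchronous evaluation, when evaluation times have long-run means. In Sect. 5 we bound the time needed to advance runs and compare the rule with cycling.

We first fix some notation. For $B\subseteq\{1,\dots,\ell\}$ we write $z^B=\prod_{i\in B}z_i$. The coefficient of $z_1^{v_1}\cdots z_\ell^{v_\ell}$ in a polynomial $F$ is $[z^v]F$. We use the monic symmetric and nonsymmetric Jack polynomials $P_\lambda(z;\alpha)$ and $E_\lambda(z;\alpha)$ in the conventions of [10]. For $|B|=c$, we write $E^B_{(k^c)}$ for $E_{(k,\dots,k,0,\dots,0)}$, with $c$ nonzero indices and with the variables indexed by $B$ listed first.

## 2 Background

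The convergence theory of Multi-Level Single Linkage [15] and its descendants [8, 12] concerns where runs start and whether all minima are identified. Other work designs rules that use observed function values to divide evaluations among runs; see György and Kocsis [7]. We know of no analysis of the priority rule in [12].

With one worker and nonterminating runs, that rule is the highest-priority-first case of Barabási's queue [2]. Vázquez [16] found the stationary behavior of Barabási's model for a list of two tasks, and Anteneodo [1] treated longer lists. The highest-priority-first case never reaches stationarity. Gabrielli and Caldarelli [6] analyzed its transient for two tasks through invasion percolation. Komjáthy, Simon, and Vágó [11] observed that the waiting tasks hold the lowest priorities drawn so far, and they analyzed two tasks through records. Lemma 1(A) below extends their observation. These papers have one server and study the priorities and waiting times of individual tasks. We obtain the joint law of the service received by all runs, for any numbers of synchronous workers and runs and for any run lengths.

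Our algebraic input is the tableau formula of Knop and Sahi [10], of which Lemma 3 is a regrouping. A different link between queues and this family of polynomials is the multiline-queue formula of Corteel, Mandelshtam, and Williams [4], which arises from the exclusion process.

Markov chains that jump with probability of order $1/k$ at step $k$ have random limiting occupation measures, as shown by Dietz and Sethuraman [5] and by Bouguet and Cloez [3]. Our asynchronous limit is of their type. We prove it directly because the set of runs in service need not be a Markov chain. Jiang, Jing, Liu, and Wang [9] recently identified discounted occupation averages of reflection chains with Dunkl intertwining measures. Their theorem gives another way to recognize our limit when the mean evaluation times are equal.

## 3 Queue details and theory

### 3.1 Queue description

We study one group of competing runs.

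**Assumption 1** At time zero, $c$ workers are idle and the queue holds the first points of $\ell>c$ runs. Moreover:

(A) Run $i$ requests $b_i\in\{1,2,\dots\}\cup\{\infty\}$ evaluations, where $b_i$ is fixed. Each later point of the run enters the queue when the value at its predecessor is received.

(B) On entering the queue, the $l$th point of run $i$ draws a priority $U_{i,l}$. The priorities are independent and uniform on $[0,1]$.

(C) Idle workers receive the highest-priority points in the queue, and they sample $\mathscr D$ only when the queue is empty.

(D) No other run is started and no run is killed.

Fixed lengths correspond to a deterministic local method. Part (D) is a restriction. With the default settings of POSMM, however, it holds automatically until the first run terminates. During that period no point is sampled, so the radius used to start runs does not change, and points of active runs are not allowed to start new ones.

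We consider two modes of operation.

*POSMM* proceeds in rounds. Round $t$ evaluates the $c$ highest-priority points, or all queued points if there are fewer than $c$. We let $B_t$ be the set of runs served in round $t$, and $N_i(k)$ the number of evaluations of run $i$ in the first $k$ rounds.

*APOSMM* follows the order of operations in [12, Algorithm 1]. In each iteration the manager receives one value, queues the next point of that run, and then serves the idle worker. These steps take no time, and simultaneous returns are handled in order of run index. The $l$th evaluation of run $i$ takes a fixed time $t_{i,l}>0$. (Random times independent of the priorities are covered by conditioning.) In this mode $N_i(k)$ counts the values from run $i$ among the first $k$ received from the runs.

### 3.2 Allocation result

A *decision* is an occasion on which the manager gives out points. The *history* records which points were given out at each decision. The points left in the queue after a decision are *waiting*.

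**Lemma 1** *Let Assumption 1 hold. In either mode, after each decision,*

*(A) every waiting point has a lower priority than every point given out so far, and*

*(B) given the history, all orderings of the waiting priorities are equally likely.*

*Proof* Part (A) holds after the first decision. Suppose it holds after a decision that leaves $m$ points waiting. Before the next decision, at most one point is added for each worker that becomes idle. That decision therefore leaves $m'\le m$ points waiting. Every point given out earlier has at least $m$ priorities below it. Hence the $m'$ lowest priorities drawn so far are all in the queue, and they are the ones left there. This proves (A).

A specified history determines the contents of the queue at each decision. It occurs exactly when, at each decision, the points given out outrank the points left. By (A), this event is invariant under permutations of the priorities of the points now waiting. This proves (B). □

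A *schedule* is a sequence $B_1,\dots,B_k$ of $c$-element sets in which each run $i$ appears at most $b_i$ times. It determines the number $m_t$ of runs waiting in round $t$, which is the number of runs unfinished before that round minus $c$. For any sequence of $c$-element sets and any $\alpha>0$, put

$$
d_t=|B_{t+1}\setminus B_t|,\qquad
\omega_\alpha(B_1,\dots,B_k)=\prod_{t=1}^{k-1}\binom{\alpha t+d_t}{d_t}^{-1}.
$$

The next lemma shows that the run lengths affect the probability of a schedule only through $m_k$.

**Lemma 2** *Under Assumption 1, the first $k$ rounds of POSMM follow a given schedule $B_1,\dots,B_k$ with probability*

$$
\binom{ck+m_k}{m_k}^{-1}\omega_c(B_1,\dots,B_k). \tag{3}
$$

*Proof* The first set is uniform and $m_1=\ell-c$, so (3) holds for $k=1$.

Condition on the first $t$ rounds. They involve $ct+m_t$ priorities, which we call old, and the conditioning event depends only on the relative order of these. New priorities bring the total to $c(t+1)+m_{t+1}$ before round $t+1$. The ranks of the new priorities in this total are independent of the relative order of the old ones.

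The set $B_{t+1}$ specifies which points must wait in round $t+1$: some of the new points, and $m_t-d_t$ of the old waiting points. By Lemma 1(A), $B_{t+1}$ is served exactly when the following two events occur.

First, the new points among the $m_{t+1}$ lowest priorities are precisely the specified ones. Unconditionally the lowest priorities form a uniform subset, so by the independence just noted this event has probability

$$
\binom{ct+m_t}{m_t-d_t}\Big/\binom{c(t+1)+m_{t+1}}{m_{t+1}}.
$$

Second, the specified old points are the $m_t-d_t$ lowest of the old waiting points. This event is independent of the first and has probability $\binom{m_t}{d_t}^{-1}$ by Lemma 1(B).

Since $\binom{ct+m}{m-d}\big/\binom md=\binom{ct+m}{m}\big/\binom{ct+d}{d}$, we obtain

$$
\mathbb P(B_{t+1}\mid B_1,\dots,B_t)
=\frac{\binom{ct+m_t}{m_t}}{\binom{c(t+1)+m_{t+1}}{m_{t+1}}}\binom{ct+d_t}{d_t}^{-1}. \tag{4}
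$$

The product of these factors telescopes to give (3). □

We now show that the same weights generate Jack polynomials.

**Lemma 3** *For $\alpha>0$, $k\ge1$, and $|B|=c$,*

$$
\begin{aligned}
P_{(k^c)}(z;\alpha)&=\sum \omega_\alpha(B_1,\dots,B_k)\,z^{B_1}\cdots z^{B_k},\\
E^B_{(k^c)}(z;\alpha)&=\sum \omega_\alpha(B_1,\dots,B_k,B)\,z^{B_1}\cdots z^{B_k},
\end{aligned} \tag{5}
$$

*where both sums are over all sequences of $c$-element subsets $B_1,\dots,B_k$ of $\{1,\dots,\ell\}$.*

*Proof* For a rectangle, [10, Theorem 5.1] reads as follows. Fill an array with rows $1,\dots,c$ and columns $1,\dots,k$ with labels from $\{1,\dots,\ell\}$. The labels in each column must be distinct, and the label in row $i$ of column $j-1$ must not appear in a row $i'>i$ of column $j$. The weight of a filling is the product of

$$
\alpha(k-j+1)+c-i+1
$$

over the cells $(i,j)$ that have the same label as $(i,j-1)$. Its monomial is the product of the variables indexed by its labels. The weighted sum of these monomials is a nonzero constant multiple of $P_{(k^c)}$. Now adjoin a column $0$ with labels $1,\dots,c$, which counts for the constraints and weights but not for the monomial. The sum then becomes a nonzero constant multiple of $E^{\{1,\dots,c\}}_{(k^c)}$.

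Put $t=k-j+1$ and let $B_t$ be the set of labels in column $j$, so that column $j-1$ carries $B_{t+1}$. Fix these two sets and the arrangement of column $j-1$. We sum the weight of column $j$ over its arrangements.

Let $i_1<\dots<i_{c-d_t}$ be the rows of column $j-1$ whose labels also lie in $B_t$, and place those labels in column $j$ in this order. The $p$th label may stay in row $i_p$, which is still free, with weight $\alpha t+c-i_p+1$. It may instead take any of the $i_p-p$ free rows above, with weight $1$. These choices have total weight $\alpha t+c-p+1$, whatever the earlier choices were. The other $d_t$ labels fill the remaining rows in $d_t!$ ways, each of weight $1$. The sum is therefore

$$
d_t!\prod_{p=1}^{c-d_t}(\alpha t+c-p+1)
=(\alpha t+1)\cdots(\alpha t+c)\binom{\alpha t+d_t}{d_t}^{-1}.
$$

This does not depend on the arrangement of column $j-1$. We may thus sum over the arrangements of columns $k,k-1,\dots,1$ in turn. If there is no column $0$, the last sum contributes $c!$. After relabeling the variables in the second identity, we obtain (5) up to constant factors. The constants equal $1$ because $(z^B)^k$ has coefficient $1$ on both sides of each identity. □

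We can now state the allocation law.

**Theorem 1** *Consider POSMM under Assumption 1. Let $k\ge1$, let $v$ be an integer vector with $0\le v_i\le b_i$ and $\sum_i v_i=ck$, and let $R=\{i:v_i<b_i\}$.*

*(A) For every $c$-element set $B\subseteq R$,*

$$
\mathbb P\big(N(k)=v,\;B_{k+1}=B\big)
=\binom{ck+|R|}{|R|-c}^{-1}[z^v]\,E^B_{(k^c)}(z;c).
$$

*(B) If $|R|=\ell$, or if $b_i\ge k$ for all $i$, then*

$$
\mathbb P\big(N(k)=v\big)=\binom{ck+\ell-c}{\ell-c}^{-1}[z^v]\,P_{(k^c)}(z;c).
$$

*In particular, (2) holds whenever $b_i\ge k$ for all $i$.*

*Proof* Consider the sequences $B_1,\dots,B_k$ in which each run $i$ appears $v_i$ times. Each is a schedule, and it remains one when $B\subseteq R$ is appended. All the extended schedules have $m_{k+1}=|R|-c$. Summing (3) over them and applying (5) with $\alpha=c$ proves (A).

Under either hypothesis of (B), no run finishes before round $k$ in any of these sequences. Hence $m_k=\ell-c$, and (3) and (5) prove (B). □

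Once at most $c$ runs remain, each is served in every round. Part (A) thus covers every round after the first in which the manager has a choice to make.

For example, take two workers, four runs of length at least two, and two rounds. In terms of monomial symmetric polynomials,

$$
P_{(2,2)}(z;2)=m_{22}+\tfrac23m_{211}+m_{1111},
$$

and the normalizing constant is $\binom62=15$. The even allocation $(1,1,1,1)$ has probability $1/15$, the same as the allocation $(2,2,0,0)$.

### 3.3 One or two workers

For the two classical values of the Jack parameter, the law has a direct description.

**Corollary 1** *Consider POSMM under Assumption 1, with $b_i\ge k$ for all $i$.*

*(A) If $c=1$, then $N(k)$ is uniform on the nonnegative integer vectors with sum $k$.*

*(B) Let $c=2$, and let $\Pi$ be the orthogonal projection onto a uniformly random two-dimensional subspace of $\mathbb R^\ell$. Given $\Pi$, draw $k$ independent pairs of runs, choosing the pair $B$ with probability equal to the principal minor $\det\Pi_B$. Then $N(k)$ has the law of the vector that counts the appearances of each run.*

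*Proof* The polynomial $P_{(k)}(z;1)$ is the sum of all monomials of degree $k$, which gives (A).

For (B) we use the integral formula for zonal polynomials [13, Sect. VII.3]:

$$
\frac{P_\lambda(z;2)}{P_\lambda(1,\dots,1;2)}
=\mathbb E\prod_{j=1}^{\ell}\Delta_j\big(H^{\mathsf T}\operatorname{diag}(z)H\big)^{\lambda_j-\lambda_{j+1}}.
$$

Here $H$ is a Haar orthogonal matrix, $\Delta_j$ is the leading principal minor of order $j$, and $\lambda_{\ell+1}=0$. For $\lambda=(k,k)$ only $\Delta_2^k$ remains. Let $\Pi$ project onto the span of the first two columns of $H$. The Cauchy–Binet formula gives $\Delta_2=\sum_B z^B\det\Pi_B$, and the result follows from (2). □

### 3.4 A single run

We now follow one run among nonterminating competitors. Let $\rho=\ell/c>1$ be the number of runs per worker.

**Corollary 2** *Consider POSMM under Assumption 1, with $b_j=\infty$ for all $j$, and fix a run $i$.*

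*(A) For $t\ge1$,*

$$
\mathbb P(i\in B_{t+1}\mid B_1,\dots,B_t)=\frac{1+t\,\mathbf 1\{i\in B_t\}}{t+\rho}. \tag{6}
$$

*(B) For $1\le a\le k$,*

$$
\mathbb P\big(N_i(k)\ge a\big)=\prod_{j=0}^{a-1}\frac{k-j}{k-j+\rho-1}. \tag{7}
$$

*The round of the $a$th evaluation is almost surely finite but has infinite mean, and $N_i(k)/k$ converges in distribution to $\operatorname{Beta}(1,\rho-1)$.*

*(C) Almost surely, $\liminf_k N_i(k)/k=0$ and $\limsup_k N_i(k)/k=1$.*

*Proof* Before round $t+1$, a total of $ct+\ell$ priorities have been drawn. Each of the $c$ new ones is among the $\ell-c$ lowest with probability $(\ell-c)/(ct+\ell)$, independently of the history. Equally many runs enter and leave service, and (4) is symmetric in the $\ell-c$ waiting runs. Each waiting run therefore enters with probability $c/(ct+\ell)$. This proves (A).

Consider a Pólya urn with initial weights $1$ for success and $\rho-1$ for failure. We claim that $(N_i(k-1),N_i(k))$ has the law of the urn's success counts after $k-1$ and $k$ draws. This is clear for $k=1$. If it holds for $k$, exchangeability of the urn's draws gives $\mathbb P(i\in B_k\mid N_i(k)=j)=j/k$. Then (6) gives

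$$
\mathbb P\big(i\in B_{k+1}\mid N_i(k)=j\big)=\frac{1+j}{k+\rho},
$$

which is the urn's transition rule. The claim follows, and with it the beta limit. In terms of rising factorials,

$$
\mathbb P\big(N_i(k)=a\big)=\frac{k!}{(k-a)!}\,\frac{(\rho-1)_{k-a}}{(\rho)_k}.
$$

This is the difference between the products in (7) for $a$ and $a+1$, which proves (7). Consequently $\mathbb P(N_i(k)<a)\sim a(\rho-1)/k$, which tends to zero but is not summable. This proves (B).

For (C), iterate (6) to obtain

$$
\mathbb P(i\in B_{2k}\mid B_1,\dots,B_k)-\frac1\rho
=\Big(\mathbf 1\{i\in B_k\}-\frac1\rho\Big)\prod_{t=k}^{2k-1}\frac{t}{t+\rho}.
$$

The product is at most $1/2$. Hence both being served and waiting in round $2k$ have conditional probabilities bounded away from zero. Either state persists from round $t$ to round $t+1$ with probability at least $t/(t+\rho)\ge e^{-\rho/t}$. For an integer $M\ge2$, it therefore persists from round $2k$ to round $2Mk$ with probability at least $e^{-\rho M}$. Applying the conditional Borel–Cantelli lemma along $k=(2M)^j$ gives $\liminf\le1/M$ and $\limsup\ge1-1/M$. Now let $M\to\infty$. □

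By (6), a run waiting in round $k$ is served during the next $K$ rounds with probability $K/(k+K+\rho-1)$. This tends to zero for every fixed $K$. The fairness condition in [12, Assumption 4], read conditionally on the past, therefore fails for these runs. Nevertheless, each of them is served infinitely often by part (B).

Equation (6) also shows that the whole service process of one run depends on $\ell$ and $c$ only through $\rho$. One hundred workers sharing three hundred runs serve a given run exactly as irregularly as one worker serving three.

## 4 Asynchronous versus synchronous evaluation

We next consider APOSMM with nonterminating runs. Runs that approach different minima may have different evaluation costs, so we allow each run its own mean.

**Assumption 2** For every $i$, $b_i=\infty$ and $\frac1n\sum_{l=1}^n t_{i,l}\to\tau_i\in(0,\infty)$.

For a $c$-element set $B$, define a probability vector $w(B)$ by

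$$
w_i(B)=\frac{\tau_i^{-1}\,\mathbf 1\{i\in B\}}{\sum_{j\in B}\tau_j^{-1}}.
$$

Let $C_k$ be the set of runs in service after iteration $k$. Let $\xi_k=N(k+1)-N(k)$ be the unit vector that indicates the next run to return a value. Both are determined by the history $\mathscr F_k$ through iteration $k$.

**Lemma 4** *Under Assumptions 1 and 2, there is a deterministic nondecreasing function $\eta(q)=o(q)$ such that, whenever $C_p=\dots=C_{q-1}$,*

$$
\Big\|\sum_{k=p}^{q-1}\big(\xi_k-w(C_k)\big)\Big\|_1\le\eta(q). \tag{8}
$$

*Proof* Put

$$
\delta(q)=\max_i\Big(\tau_i+\max_{n\le q+1}\Big|\sum_{l\le n}t_{i,l}-n\tau_i\Big|\Big).
$$

Assumption 2 gives $\delta(q)=o(q)$. At any iteration $k\le q$, the time spent on run $i$ is within $\delta(q)$ of $\tau_iN_i(k)$. Let $h$ be the time between iterations $p$ and $q$. Each run $i\in C_p$ is in service throughout that interval, so

$$
N_i(q)-N_i(p)=h/\tau_i+O(\delta(q)).
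$$

The other runs return nothing. Summing over $i\in C_p$ and eliminating $h$ gives $N(q)-N(p)=(q-p)w(C_p)+O(\delta(q))$. □

Let $(Z_s)_{s\in\mathbb R}$ be the stationary continuous-time Markov chain on $c$-element sets that replaces $i\in B$ by $j\notin B$ at rate $w_i(B)$, for each such pair. The chain is irreducible. Define

$$
X=\int_0^1 w(Z_{\log s})\,ds.
$$

We write $e_j$ for the $j$th elementary symmetric polynomial.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(A) Under APOSMM, $N(k)/k$ converges in distribution to $X$, and*

$$
\mathbb E X_i=\frac{e_{c-1}(\tau_j:j\ne i)}{(\ell-c+1)\,e_{c-1}(\tau_1,\dots,\tau_\ell)}. \tag{9}
$$

*(B) If the $\tau_i$ are equal, then $X$ is also the limit in distribution of $N(k)/(ck)$ under POSMM, and for $y\in\mathbb R^\ell$,*

$$
\mathbb E\,e^{c\,y\cdot X}
=\lim_{k\to\infty}\frac{P_{(k^c)}(e^{y_1/k},\dots,e^{y_\ell/k};c)}{P_{(k^c)}(1,\dots,1;c)}. \tag{10}
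$$

*In this case $cX_i$ has the law $\operatorname{Beta}(1,\rho-1)$. For $c=1$, $X$ is uniform on the simplex. For $c=2$, $2X$ has the law of the diagonal of the projection $\Pi$ in Corollary 1.*

*Proof* For a function $\phi$ on $c$-element sets and $i\in B$, put

$$
G_i\phi(B)=\sum_{j\notin B}\Big(\phi\big((B\setminus\{i\})\cup\{j\}\big)-\phi(B)\Big).
$$

The generator of $Z$ is $G\phi(B)=\sum_{i\in B}w_i(B)G_i\phi(B)$.

The priority drawn in iteration $k+1$ has a uniform rank among the $\ell+k+1$ drawn so far, independently of the order of the others. By Lemma 1, each waiting run therefore replaces the returning run with conditional probability $1/(\ell+k+1)$. Hence

$$
\mathbb E\big[\phi(C_{k+1})-\phi(C_k)\mid\mathscr F_k\big]
=\frac1k\sum_{i\in C_k}\xi_{k,i}\,G_i\phi(C_k)+O\big(k^{-2}\|\phi\|_\infty\big). \tag{11}
$$

Fix $y\in\mathbb R^\ell$, let $g(B)=y\cdot w(B)$, and define

$$
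u(s,B)=\mathbb E\Big[\exp\int_s^1 g(Z_{\log r})\,dr\;\Big|\;Z_{\log s}=B\Big],\qquad 0<s\le1.
$$

By the finite-state Feynman–Kac formula, $u$ is smooth in $s$ and satisfies

$$
\partial_su+gu+s^{-1}Gu=0,\qquad u(1,\cdot)=1. \tag{12}
$$

Fix $\varepsilon\in(0,1)$; the implied constants below may depend on $\varepsilon$ and $y$. For large $n$, put $k_0=\lceil\varepsilon n\rceil$ and, for $k_0\le k\le n$,

$$
\Lambda_k=\exp\Big(\frac1n\sum_{j=k_0}^{k-1}g(C_j)\Big),\qquad M_k=\Lambda_k\,u(k/n,C_k).
$$

Taylor expansion, (11), and (12) give, for $k_0\le k<n$,

$$
\mathbb E[M_{k+1}-M_k\mid\mathscr F_k]
=\sum_{i\in C_k}\big(\xi_{k,i}-w_i(C_k)\big)\frac{\Lambda_k}{k}\,G_iu(k/n,C_k)+O(n^{-2}). \tag{13}
$$

Split $\{k_0,\dots,n-1\}$ into the maximal intervals on which $C_k$ is constant, and let $J$ be their number. A change at step $k$ has probability $O(1/k)$, so $\mathbb EJ=O(1)$. On each interval, the coefficient $k^{-1}\Lambda_kG_iu(k/n,C_k)$ is $O(n^{-1})$ and has increments $O(n^{-2})$. Summation by parts and (8) show that the main terms of (13) sum to $O(\eta(n)/n)$ over each interval. Therefore

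$$
\mathbb E\Lambda_n-\mathbb E\,u(k_0/n,C_{k_0})=\mathbb E[M_n-M_{k_0}]\longrightarrow0.
$$

Again by (8),

$$
\Big|\log\Lambda_n-\frac1n\sum_{k<n}y\cdot\xi_k\Big|\le\|y\|_\infty\,\frac{k_0+J\eta(n)}{n}.
$$

Both terms on the left are bounded in absolute value by $\|y\|_\infty$, and $\sum_{k<n}\xi_k=N(n)$. It follows that

$$
\limsup_{n\to\infty}\Big|\mathbb E\,e^{y\cdot N(n)/n}-\mathbb E\,e^{y\cdot X}\Big|
\le\varepsilon\|y\|_\infty e^{\|y\|_\infty}+\max_B\big|u(\varepsilon,B)-\mathbb E\,e^{y\cdot X}\big|.
$$

The last term tends to zero with $\varepsilon$. Indeed, for fixed $s>0$, the chain started at time $\log\varepsilon$ is asymptotically stationary at time $\log s$, and times $r<s$ contribute at most $s\|y\|_\infty$ to the exponent. Thus the moment generating functions converge, which proves convergence in distribution.

To compute the mean, let $\pi(B)$ be proportional to $\big(\prod_{j\in B}\tau_j\big)\sum_{j\in B}\tau_j^{-1}$. Then $\pi(B)w_i(B)$ is proportional to $\prod_{j\in B\setminus\{i\}}\tau_j$ for $i\in B$. This product is the same for a transition and its reverse, so $\pi$ is the stationary law. Summing over $B\ni i$ shows that $\mathbb EX_i$ is proportional to $e_{c-1}(\tau_j:j\ne i)$. These numbers sum to $(\ell-c+1)e_{c-1}(\tau_1,\dots,\tau_\ell)$, which proves (9).

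Now suppose that the $\tau_i$ are equal. For POSMM, set $C_k=B_{k+1}$ and $\xi_k=w(C_k)$, so that $\sum_{k<n}\xi_k=N(n)/c$ and (8) holds with $\eta=0$. By (4), each exchange of one run has probability $1/(ck)+O(k^{-2})$, and larger exchanges have probability $O(k^{-2})$. Thus (11) holds, and the argument above gives the same limit $X$.

Equation (10) now follows from (2). The remaining statements follow from Corollaries 1 and 2. For $c=2$, apply the law of large numbers given $\Pi$ and use $\sum_{B\ni i}\det\Pi_B=\Pi_{ii}$. □

The right side of (10) is a multivariate Bessel function [14]. In the language of random matrices, it describes the diagonal of a random projection of rank $c$ at Dyson index $\beta=2/c$. The case $c=1$ is a complex line and the case $c=2$ is a real plane.

Larson and Wild observed experimentally that APOSMM and POSMM perform almost identically per evaluation. Theorem 2(B) gives a counterpart for contested queues: when the means agree, variation in the evaluation times leaves the limiting allocation law unchanged.

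## 5 Performance results

Benchmarks record when a minimum is first approximated to a given accuracy. For a deterministic run, this happens at some fixed evaluation $a$, possibly long before the run terminates. We now bound the time needed to reach that evaluation.

### 5.1 Advancing one run

In the next theorem we measure the time of POSMM in rounds, so that $t_{j,l}=1$ in that mode.

**Theorem 3** *Let Assumption 1 hold with all $b_j$ finite, and let $D=\max_j\sum_{l\le b_j}t_{j,l}$. Let $T$ be the time at which the $a$th evaluation of run $i$ ends, where $1\le a\le b_i$. In either mode,*

$$
\Big|\,\mathbb ET-\frac1c\sum_{j\ne i}\sum_{l=1}^{b_j}\frac{a}{a+l}\,t_{j,l}\Big|\le D. \tag{14}
$$

*Proof* Let $V=\min(U_{i,1},\dots,U_{i,a})$. For $j\ne i$, call the $l$th point of run $j$ *early* if $U_{j,1},\dots,U_{j,l}$ all exceed $V$. This happens with probability $a/(a+l)$. Let $Y$ be the total evaluation time of the early points. It suffices to show that $|T-Y/c|\le D$.

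While one of the first $a$ points of run $i$ waits, all workers serve other runs. By Lemma 1(A), every point given out so far has priority above $V$, so the points in service are early. The total waiting time is therefore at most $Y/c$, and $T\le Y/c+D$.

Now consider the decision that gives out the point with priority $V$. Just after it, at most $c-1$ other runs are in service. Each remaining run has terminated or waits with a priority below $V$, so all its early points have been evaluated. Hence $cT\ge Y-(c-1)D$. □

The comparison method pMLSL of [12] cycles through its runs. Under synchronous cycling, the $a$th evaluation of any run occurs between rounds $(a-1)\ell/c$ and $a\ell/c+1$.

**Corollary 3** *Consider POSMM under Assumption 1, with all runs of the same finite length $b\ge a$. Let $a\to\infty$, $\ell/c\to\infty$, and $b/a\to\kappa\in[1,\infty)$. Then the ratio of $\mathbb ET$ to the corresponding time under cycling tends to $\log(1+\kappa)$.*

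*Proof* By (14),

$$
\mathbb ET=\frac{(\ell-1)a}{c}\sum_{l=1}^b\frac1{a+l}+O(b).
$$

The sum tends to $\log(1+\kappa)$, and $b=o(a\ell/c)$. □

In this regime, random priorities are faster than cycling when $\kappa<e-1$ and slower when $\kappa>e-1$. They save about 31% of the expected time if a run stops as soon as it is accurate. They lose time if it becomes accurate within the first 58% of its evaluations.

### 5.2 Advancing many runs

The loss is larger when several minima are wanted and the runs do not stop.

**Proposition 1** *Consider POSMM under Assumption 1, with all $b_i=\infty$, and put $m=\ell-c$. Let $a_1,\dots,a_\ell$ be nonnegative integers with sum $A\le ck$. Then*

$$
\mathbb P\big(N_i(k)\ge a_i\text{ for all }i\big)
\le\frac{\binom{ck+m-A}{m}}{\binom{ck+m}{m}}
\le\exp\Big(-\frac{mA}{ck+m}\Big).
$$

*The first inequality is an equality when $c=1$.*

*Proof* Mark the first $a_i$ points of each run $i$. Generate the priorities of the unmarked points from a separate independent uniform sequence, in the order in which those points enter the queue, with ties broken by run index. This does not change the law of the process.

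On the event in question, all $A$ marked points have been served by round $k$, and exactly $ck+m-A$ unmarked priorities have been drawn before that round. By Lemma 1(A), the $m$ lowest of these $ck+m$ priorities are unmarked. This last event concerns a fixed collection of independent uniform variables, and its probability is the stated ratio. The ratio is at most $(1-A/(ck+m))^m$. Equality for $c=1$ follows by counting in Corollary 1(A). □

Giving every run $a$ evaluations with probability at least $1/2$ therefore requires a budget of at least $(\ell-c)(\ell a/\log2-1)$ evaluations. Cycling needs $\ell a$, rounded up to a full round.

## 6 Discussion

We have determined how random priorities divide function evaluations among a group of runs that start together and outnumber the workers. In the synchronous mode, the law is given by coefficients of Jack polynomials whose parameter is the number of workers, for arbitrary run lengths. For nonterminating runs with long-run mean evaluation times, the asynchronous shares have an explicit limiting law. It agrees with the synchronous limit when the means are equal.

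The queue rule and the stopping tolerance of the local method should thus be chosen together. Random priorities concentrate effort on a few runs at a time. This helps when runs stop promptly and is costly when they keep refining minima that are already accurate. The effect is absent when there are at most $c$ active runs, and we do not claim that it influenced the experiments in [12].

Our results do not cover runs that start while others are waiting, because Lemma 1(A) can then fail. Nor do they cover an asynchronous manager that serves a worker before the returning run's next point is ready, as [12, Algorithm 2] allows. We also do not know whether the asynchronous law has a closed form at finite times when $c\ge2$.
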